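\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ebar}{\overline{\mathbb{E}}}
\newcommand{\Pbar}{\overline{\mathbb{P}}}
\newcommand{\xhat}{\widehat{x}}
\newcommand{\shat}{\widehat{\sigma}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Conditional coverage of recruitment predictions for simultaneously opened centres: sharp asymptotic limits for intervals and unions of intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

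\begin{document}
\maketitle

\begin{abstract}
\noindent Mountain and Sherlock showed that, in the Poisson-gamma model of trial recruitment, the conditional coverage of a predicted quantile stays random as the number of centres, $C$, grows, and they corrected its mean. We determine how much of this randomness any method can remove. As in their theorem, all centres open together and $C\to\infty$. Performance is averaged over, or taken at its worst within, a shrinking neighbourhood of the gamma rate parameter. Among quantile rules and interval rules with asymptotically correct mean coverage, their adjusted quantile and their equal-tailed interval, respectively, have the best limiting law of conditional coverage for every continuous convex loss. Disconnected sets can do better. For unions of at most $k$ intervals with target coverage $p$, the limiting minimax mean squared error of the conditional coverage is positive for every $k$, and as $k\to\infty$ it is asymptotic to
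\[
\pi^{-3/2}\sqrt{1-B^2}\,\sin^2(\pi p)\,\sqrt{k}\,B^{2k},
\qquad B=\frac{\sqrt{1+2r}-1}{\sqrt{1+2r}+1},
\]
where $r$ is the fixed ratio of future to past expected recruitment. For $0<\gamma<1/2$, the least number of intervals giving a root mean squared error of at most $C^{-\gamma}$ is $(\gamma\log C+\frac14\log\log C)/\log(1/B)+\mathcal{O}(1)$. The results cover both the number of further recruits and the time to reach a target.
\end{abstract}

\noindent\textbf{Keywords:} Clinical trial recruitment; Conditional coverage; Convex order; Hermite functions; Minimax lower bound; Prediction set.

\section{Introduction}

Recruitment to a multi-centre trial is commonly reviewed at a census, when a forecast is made of the number of patients still to come or of the time needed to reach a target. The standard model, due to \citet{AF}, gives each centre a Poisson process whose rate is drawn from a gamma distribution. A sponsor runs one trial, with one set of rates and one set of data. The chance that a prediction set succeeds given those rates and data is its \emph{conditional coverage}.

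\citet{MS}, henceforth MS, found that the conditional coverage of a plug-in quantile does not settle down as the number of centres grows. For example, when the forecast horizon equals the census time, the conditional coverage of the predicted median is asymptotically uniform on $[0,1]$. They adjusted the quantile level so that the coverage is right on average. \citet{Tian} found a similar failure of plug-in prediction for counts of future failures, and also repaired the average coverage. Neither repair removes the spread of the conditional coverage. This leaves open whether the spread is a defect of these methods or of every method.

The lower bounds that we know of concern other regimes. \citet{Beran90,Beran92} treats regular problems, in which the conditional coverage converges to its target, and shows that the rate usually cannot beat the inverse square root of the sample size. In distribution-free prediction, \citet{Liang} note that unrestricted sets can have good conditional coverage for uninformative reasons. They prove a lower bound for unions of a given number of intervals, and leave open the optimal dependence on that number in their setting.

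We settle the question for the recruitment model with a common opening time, in the limit of many centres and in the local sense defined in Section \ref{sec.setup}. First, among quantiles and among intervals with the correct mean coverage, the procedures of MS cannot be improved for any convex loss. Secondly, we find the least mean squared error of the conditional coverage for unions of $k$ intervals, including the leading constant as $k\to\infty$. Thirdly, we let $k$ grow with the number of centres, $C$. This gives, to within an additive constant, the number of intervals needed for an accuracy of $C^{-\gamma}$ when $0<\gamma<1/2$.

The second result is equivalent to finding the least Gaussian noise stability of a union of $k$ intervals of given measure. The greatest is attained by half-lines \citep{Borell}. Several ingredients of our proof are classical. The link between two-valued functions with few sign changes and best $L^1$ approximation comes from the Markov moment problem and the theory of $n$-widths \citep{KN,Pinkus}. The number $B$ is the ratio of successive eigenvalues of a Gaussian kernel \citep[Section 4.3]{RW}. The use of outer functions to identify a constant follows \citet{Szego}; see \citet{LS} for extremal polynomials on the line. \citet{MWY} study the related problem of approximation by finite Gaussian mixtures. To our knowledge, these works do not give the asymptotic formula proved here.

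Section \ref{sec.setup} sets out the model and the criteria, and Section \ref{sec.theory} states the results. Section \ref{sec.numbers} evaluates them for the designs simulated by MS, and Section \ref{sec.discuss} discusses their scope. The longer proofs are in the appendices.

\subsection{Notations}

We write $\phi_v$ for the $\mathsf{N}(0,v)$ density and $\Phi$ for the standard normal distribution function, and $Z$ is a standard normal variable. The target coverage $p\in(0,1)$ is fixed, $p_*=\min(p,1-p)$ and $L=\log C$. The class $\cA_k$ consists of the unions of at most $k$ intervals of $\mathbb{R}$, which may be empty or unbounded. The letters $K$ and $c$ denote positive constants whose values may change between occurrences.

\section{Model and prediction set up}
\label{sec.setup}

\subsection{Model and data}

The $C$ centres open at time $0$ and recruit as independent Poisson processes, whose rates are independent $\mathsf{Gam}(\alpha,\beta)$ variables with shape $\alpha$ and rate $\beta$. Let $\Lambda$ be the sum of the rates and $N$ the number recruited by the census time $t$. The data, $\cD$, consist of all arrival times at all centres up to $t$, together with any independent randomisation.

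We consider both objectives of MS. Given the rates and $\cD$, the quantity to be predicted is
\[
X\sim\mathsf{Po}(\Lambda t^+)\quad\text{(Objective One)}
\qquad\text{or}\qquad
X\sim\mathsf{Gam}(n^+,\Lambda)\quad\text{(Objective Two)}.
\]
These are the number recruited in a further time $t^+$, and the time to recruit a further $n^+=\lceil aC\rceil$ patients. The positive numbers $\alpha$, $t$, $t^+$ and $a$ are fixed.

A method tailored to one known value of $\beta$ could use the prior as extra information. As usual in local asymptotic theory, we therefore fix $\beta_0>0$ and let $\beta$ range over
\[
\cB_C=\{\beta:|\log(\beta/\beta_0)|\le C^{-1/4}\}.
\]
We write $\E_\beta$ for expectation at a given $\beta$. We write $\Ebar$ and $\Pbar$ when $\beta$ is drawn from $\cB_C$ with $\log\beta$ uniform. The limiting ratio of future to past expected recruitment is
\[
r=t^+/t\quad\text{(Objective One)}
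\qquad\text{or}\qquad
r=a\beta_0/(\alpha t)\quad\text{(Objective Two)}.
\]

\subsection{Prediction}

A \emph{rule} is a measurable choice of a set $S=S(\cD)\subseteq\mathbb{R}$. It may depend on $C$, $\alpha$ and $\beta_0$. Its conditional coverage is
\[
P_S=\Prob(X\in S\mid\cD,\Lambda),
\]
which is the quantity examined in the proof and the simulations of MS. A sequence of rules is \emph{calibrated} if $\Ebar[P_S]\to p$. This holds whenever the unconditional coverage tends to $p$ locally uniformly in $\beta$.

For $N\ge1$, define a point forecast and a scale for Objectives One and Two, respectively, by
\[
\xhat=Nt^+/t,\quad\shat=\sqrt{\xhat}
\qquad\text{and}\qquad
\xhat=n^+t/N,\quad\shat=\xhat/\sqrt{n^+}.
\]
Their values when $N=0$ do not matter. The standardised estimation error is $U=(\E[X\mid\Lambda]-\xhat)/\shat$. For a Borel set $A$, put
\[
P_A(u)=\int_A\phi_1(y-u)\md y,\qquad
M(A)=\E[P_A(\sqrt rZ)],\qquad
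V(A)=\E\big[\{P_A(\sqrt rZ)-p\}^2\big].
\]

\section{Asymptotic analysis}
\label{sec.theory}

Our first lemma reduces an arbitrary rule to a Gaussian problem. Its density bounds are multiplicative, which will let us handle very small coverage errors.

\begin{lemma}
\label{lem.reduce}
For either objective, the following hold as $C\to\infty$.
\begin{enumerate}
\item If $c\le N/C\le K$, $|U|\le KL$ and $S=\xhat+\shat A$ with $A\in\cA_k$, then $|P_S-P_A(U)|=\mathcal{O}\{(k+L^3)C^{-1/2}\}$, uniformly in $k$ and $A$.
\item There is an event $E_C$, determined by $N$, with $\Pbar(E_C)\to1$. On it, $c\le N/C\le K$, and the $\Pbar$-density of $U$ given $\cD$ is at least $\{1-o(1)\}\phi_r(u)$, uniformly for $|u|\le L$.
\item Uniformly in $\beta\in\cB_C$, there is an event $E_C'$ of probability $1-\mathcal{O}(C^{-2})$ and a variable $U'$ such that
\[
\Prob_\beta(U'\in\mathrm{d}u,\,E_C'\mid\Lambda)\le\{1+o(1)\}\phi_r(u)\md u.
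\]
On $E_C'$ we have $c\le N/C\le K$, $|U|\le KL$ and $|U-U'|\le KL^2C^{-1/2}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app.reduce}.

\subsection{Quantiles and intervals}

Let $w_p=\sqrt{1+r}\,\Phi^{-1}\{(1+p)/2\}$ and define
\[
A^{\mathrm{q}}=\big(-\infty,\sqrt{1+r}\,\Phi^{-1}(p)\big],
\qquad
A^{\mathrm{i}}=[-w_p,w_p].
\]

\begin{theorem}
\label{thm.convex}
For either objective, consider a calibrated sequence of rules, and let $\psi$ be continuous and convex on $[0,1]$.
\begin{enumerate}
\item If $S$ is always of the form $(-\infty,q]$, then
\[
\liminf_{C\to\infty}\Ebar[\psi(P_S)]\ge\E\big[\psi\{P_{A^{\mathrm{q}}}(\sqrt rZ)\}\big].
\]
\item If $S$ is always an interval, then
\[
\liminf_{C\to\infty}\Ebar[\psi(P_S)]\ge\E\big[\psi\{P_{A^{\mathrm{i}}}(\sqrt rZ)\}\big].
\]
\end{enumerate}
The rules $\xhat+\shat A^{\mathrm{q}}$ and $\xhat+\shat A^{\mathrm{i}}$ are calibrated and attain these bounds, uniformly in $\beta\in\cB_C$. For Objective Two this remains true when the rules use $n^+/N$ in place of $r$.
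\end{theorem}

The proof is in Appendix \ref{app.convex}. By Theorem 1 of MS and its proof, $P_{A^{\mathrm{q}}}(\sqrt rZ)$ and $P_{A^{\mathrm{i}}}(\sqrt rZ)$ are exactly the limiting conditional coverages of their adjusted quantile and their adjusted equal-tailed interval. Their limit laws are thus the smallest possible in the convex order. In particular, when $t^+=t$, the conditional coverage of \emph{every} calibrated forecast of the median number of recruits is asymptotically at least as variable as a uniform variable. This includes Bayesian and bootstrap forecasts.

\subsection{Unions of intervals}

At the correct mean coverage, any further gain must come from disconnected sets. Define
\[
V_k=\inf_{A\in\cA_k}V(A),\qquad s=\sqrt{1+2r},\qquad B=\frac{s-1}{s+1}.
\]
The next theorem is our main result.

\begin{theorem}
\label{thm.sharp}
Fix $r>0$ and $p\in(0,1)$.
\begin{enumerate}
\item For every $k\ge1$, $V_k\ge\frac12p_*^2(1-B)\sqrt{1-B^2}\,B^{2k}$.
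\item As $k\to\infty$,
\begin{equation}
\label{eq.main}
V_k\sim\frac{\sqrt{1-B^2}}{\pi^{3/2}}\,\sin^2(\pi p)\,\sqrt k\,B^{2k}.
\end{equation}
The same formula holds if the infimum is restricted to bounded sets with $M(A)=p$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app.sharp}. If $M(A)=p$, then $V(A)=\Prob(Y\in A,Y'\in A)-p^2$, where $Y$ and $Y'$ are jointly Gaussian with mean $0$, variance $1+r$ and covariance $r$. This is the link with noise stability.

Returning to the trial, define the minimax mean squared coverage error
\[
\mathcal{R}_{C,k}=\inf_S\sup_{\beta\in\cB_C}\E_\beta\big[(P_S-p)^2\big].
\]
The infimum is over all rules with values in $\cA_k$, whether calibrated or not.

\begin{theorem}
\label{thm.trial}
For either objective and any fixed $\gamma\in(0,1/2)$, $\mathcal{R}_{C,k}/V_k\to1$ as $C\to\infty$, uniformly over $1\le k\le\gamma\log C/\log(1/B)$. The upper bound is attained by a rule that uses neither $\alpha$ nor $\beta_0$. For Objective Two, this rule is randomised.
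\end{theorem}

The proof is in Appendix \ref{app.trial}.

\begin{corollary}
\label{cor.number}
For fixed $\gamma\in(0,1/2)$, the least $k$ with $\mathcal{R}_{C,k}\le C^{-2\gamma}$ is
\[
\frac{\gamma\log C+\frac14\log\log C}{\log(1/B)}+\mathcal{O}(1).
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm.trial} with some $\gamma'\in(\gamma,1/2)$. By Theorem \ref{thm.sharp}, for large $C$ we have $\log\mathcal{R}_{C,k}=\frac12\log k-2k\log(1/B)+\mathcal{O}(1)$ throughout the resulting range of $k$. Now solve for $k$.
\end{proof}

Accuracy also has a price in total length, $|A|$.

\begin{corollary}
\label{cor.length}
As $V(A)\to0$, Borel sets $A$ satisfy $|A|\ge2p\sqrt{2r\log\{1/V(A)\}}-o(1)$. Hence sets $A\in\cA_k$ with $V(A)\sim V_k$ have length at least of order $\sqrt k$, and this order can be attained.
\end{corollary}

\begin{proof}
Let $u_0=\sqrt{2r\log\{1/V(A)\}}$. By the Cauchy--Schwarz inequality,
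\[
|A|=\int P_A(u)\md u\ge2pu_0-\Big\{V(A)\int_{-u_0}^{u_0}\frac{\mathrm{d}u}{\phi_r(u)}\Big\}^{1/2}=2pu_0-\mathcal{O}(u_0^{-1/2}).
\]
Conversely, let $y_0=\sqrt{2(1+r)\log(1/V_k)}=\mathcal{O}(\sqrt k)$. Intersecting $A$ with $[-y_0,y_0]$ changes $P_A(\sqrt rZ)$ by a variable whose mean square is at most $\Prob(\sqrt{1+r}\,|Z|>y_0)=o(V_k)$.
\end{proof}

\section{Numerical values}
\label{sec.numbers}

Table \ref{tab.values} evaluates our formulae for five of the designs simulated by MS. Its third column is the least limiting standard deviation of the conditional coverage of a calibrated median forecast. By Theorem \ref{thm.convex} and the Gaussian orthant formula, this is $[\arcsin\{r/(1+r)\}/(2\pi)]^{1/2}$. For large $k$, each extra interval multiplies the best root mean squared error by about $B$. The last column, $\log10/\log(1/B)$, is therefore the limiting number of extra intervals per tenfold gain in accuracy.

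\begin{table}[h]
\centering
\caption{Limits on the accuracy of conditional coverage for Objective One.\vspace{0.5em}}
\label{tab.values}
\begin{tabular}{ccccc}
\hline
$(t,t^+)$ & $r$ & Least s.d.\ (median) & $B$ & Intervals per tenfold gain\\
\hline
$(50,350)$ & $7$ & $0.41$ & $0.590$ & $4.4$\\
$(100,300)$ & $3$ & $0.37$ & $0.451$ & $2.9$\\
$(200,200)$ & $1$ & $0.29$ & $0.268$ & $1.7$\\
$(300,100)$ & $1/3$ & $0.20$ & $0.127$ & $1.1$\\
$(350,50)$ & $1/7$ & $0.14$ & $0.063$ & $0.8$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}
\label{sec.discuss}

For a practitioner who reports one interval with the correct mean coverage, Theorem \ref{thm.convex} says that, to first order, nothing is gained by replacing the adjustment of MS with a more expensive method. The remaining spread in conditional coverage belongs to the prediction problem. Our lower bounds allow $\alpha$ to be known, so they apply all the more when it is not.

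We do not recommend reporting disconnected sets. They show what removing the spread would cost: both the number of intervals and their total standardised length must tend to infinity.

The results have three restrictions. All centres open together, as in Theorem 1 of MS, and we prove nothing for staggered openings. Formula \eqref{eq.main} comes with no rate of convergence, so it should not be used as an approximation for small $k$. Finally, Corollary \ref{cor.number} stops short of $\gamma=1/2$, where the error in our Gaussian reduction ceases to be negligible.

\appendix

\section{Proof of Lemma \ref{lem.reduce}}
\label{app.reduce}

Let $J$ be uniform on $(-1/2,1/2)$ and independent of everything else. Suppose that $c\le\mu/C\le K$, and that $Y$ is distributed as either $\mathsf{Po}(\mu)+J$ or $\mathsf{Gam}(\mu,1)$. By Stirling's formula, the density of $(Y-\mu)/\sqrt\mu$ is
\begin{equation}
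\label{eq.stirling}
\phi_1(y)\{1+\mathcal{O}(L^3C^{-1/2})\},\qquad\text{uniformly for }|y|\le KL.
\end{equation}

\emph{Part 1.} The assumptions give $\Lambda t/N=1+\mathcal{O}(LC^{-1/2})$, and so $\mathsf{Var}[X\mid\Lambda]/\shat^2=1+\mathcal{O}(LC^{-1/2})$. For Objective One, replace $X$ by $X+J$. This changes $P_S$ by $\mathcal{O}(kC^{-1/2})$, because $S$ has at most $2k$ endpoints and every Poisson point mass is $\mathcal{O}(C^{-1/2})$. For both objectives, \eqref{eq.stirling} now shows that the conditional law of $(X-\xhat)/\shat$ is within $\mathcal{O}(L^3C^{-1/2})$ of $\mathsf{N}(U,1)$ in total variation.

\emph{Part 2.} The centres' shares of $\Lambda$ have a Dirichlet law and are independent of $(\Lambda,\beta)$. The posterior of $\Lambda$ therefore depends on $\cD$ only through $N$. Write $\Lambda=\Gamma/\beta$ with $\Gamma\sim\mathsf{Gam}(C\alpha,1)$. Under $\Pbar$, the prior density of $\Lambda$ is proportional to $w(\lambda)/\lambda$, where $w(\lambda)=\Prob(\Gamma/\lambda\in\cB_C)$. Since $w\le1$, the posterior density is at least $w(\lambda)$ times the $\mathsf{Gam}(N,t)$ density. Let
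\[
E_C=\big\{|\log\{N\beta_0/(C\alpha t)\}|\le C^{-1/4}-C^{-1/3}\big\}.
\]
As $\log\{N\beta/(C\alpha t)\}=\mathcal{O}_p(C^{-1/2})$, we have $\Pbar(E_C)\to1$. On $E_C$, the values of $\lambda$ that correspond to $|u|\le L$ satisfy $\lambda t/N=1+\mathcal{O}(LC^{-1/2})$. For these values and large $C$,
\[
w(\lambda)\ge\Prob\big(|\log\{\Gamma/(C\alpha)\}|\le C^{-1/3}/2\big)\to1.
\]
Put $y=(\Lambda t-N)/\sqrt N$. For Objective One, $U=\sqrt r\,y$. For Objective Two, $U=-\sqrt{n^+/N}\,y/(1+y/\sqrt N)$, and $n^+/N=r+\mathcal{O}(C^{-1/4})$. The claim follows from \eqref{eq.stirling} by a change of variable.

\emph{Part 3.} Let $E_C'$ be the event that $|\Lambda\beta/(C\alpha)-1|\le C^{-1/4}$ and $|N-\Lambda t|\le L\sqrt{\Lambda t}$. Chernoff bounds give the stated probability. Put $y'=(N+J-\Lambda t)/\sqrt{\Lambda t}$. Take $U'=-\sqrt r\,y'$ for Objective One and $U'=\sqrt{n^+/(\Lambda t)}\,y'$ for Objective Two. The bounds on $N$, $U$ and $U-U'$ follow by substitution. For Objective Two, $n^+/(\Lambda t)=r+\mathcal{O}(C^{-1/4})$ on $E_C'$. In both cases, \eqref{eq.stirling} gives the density bound. \qed

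\section{Proof of Theorem \ref{thm.convex}}
\label{app.convex}

Bernstein polynomials preserve convexity and converge uniformly, so we may assume that $\psi$ is smooth. Put $\Psi(A)=\E[\psi\{P_A(\sqrt rZ)\}]$. Let $A^*$ be $A^{\mathrm{q}}$ in Part 1 and $A^{\mathrm{i}}$ in Part 2. We show below that there is a real number $\kappa$ such that
\begin{equation}
\label{eq.support}
\Psi(A)\ge\Psi(A^*)+\kappa\{M(A)-p\}
\end{equation}
for every set $A$ of the permitted form.

To see that this suffices, put $A=(S-\xhat)/\shat$, which is determined by $\cD$. On $E_C$, Part 2 of Lemma \ref{lem.reduce} shows that the law of $U$ given $\cD$ is within $o(1)$ of $\mathsf{N}(0,r)$ in total variation. With Part 1 of the lemma, this gives
\[
\Ebar[\psi(P_S)]=\Ebar[\Psi(A)]+o(1),\qquad\Ebar[P_S]=\Ebar[M(A)]+o(1).
\]
The lower bounds follow on averaging \eqref{eq.support}. Attainment follows from Parts 1 and 3 of the lemma, since $M(A^*)=p$ and, for Objective Two, $n^+/N\to r$ on $E_C'$.

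Let $\rho=r/(1+r)$. The product $\phi_1(y-u)\phi_r(u)$ equals $\phi_{1+r}(y)\phi_\rho(u-\rho y)$. Moving an endpoint $y$ of $A$ outwards therefore increases $M(A)$ at rate $\phi_{1+r}(y)$, and changes $\Psi(A)$ at rate $\phi_{1+r}(y)D_A(y)$, where
\[
D_A(y)=\E\big[\psi'\{P_A(\rho y+\sqrt\rho Z)\}\big].
\]

\subsection{Proof of Part 1}

For $A=(-\infty,y]$,
\[
\frac{\mathrm{d}\Psi}{\mathrm{d}M}=D_A(y)=\E\big[\psi'\big(\Phi\{(1-\rho)y-\sqrt\rho Z\}\big)\big],
\]
which is non-decreasing in $y$. Thus $\Psi$ is a convex function of $M$, and its tangent at $M=p$ gives \eqref{eq.support}.

\subsection{Proof of Part 2}

By continuity and symmetry, it is enough to consider $A=[m-w,m+w]$ with $w>0$ and $m\ge0$. The function $\psi'\{P_A(u)\}$ is non-increasing in $|u-m|$, and convolution with a centred Gaussian density preserves this property. Hence $D_A(y)$ is a non-increasing function of $|\rho y-m|$. At $y=m\pm w$ this distance is $|\rho w\mp(1-\rho)m|$, so $D_A(m+w)\ge D_A(m-w)$. Sliding both endpoints to the left, with $M(A)$ fixed, until $m=0$ therefore cannot increase $\Psi(A)$.

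For $A=[-w,w]$,
\[
\frac{\mathrm{d}\Psi}{\mathrm{d}M}=D_A(w)=\E\big[\psi'\big(\Phi\{(1-\rho)w-\sqrt\rho Z\}-\Phi\{-(1+\rho)w-\sqrt\rho Z\}\big)\big],
\]
which is non-decreasing in $w$. So $\Psi$ is a convex function of $M$ along the symmetric intervals, and its tangent at $M=p$ again gives \eqref{eq.support}. \qed

\section{Proof of Theorem \ref{thm.sharp}}
\label{app.sharp}

We expand $V(A)$ in Hermite functions and show that, for large $k$, the coefficients with index near $2k$ behave like the Laurent coefficients of a function on an annulus. The upper bound comes from a weighted $L^1$ approximation problem. The lower bound comes from comparing a supposedly better set with a function taking values strictly between $-p$ and $1-p$.

Write $\ip{f}{g}=\int fg$, and let $h_m(x)=(2^mm!\sqrt\pi)^{-1/2}H_m(x)e^{-x^2/2}$ be the orthonormal Hermite functions. They satisfy $|h_m|\le\pi^{-1/4}$ \citep{Indritz} and the standard identities
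\begin{gather}
-h_m''+x^2h_m=(2m+1)h_m,\label{eq.ode}\\
\sqrt2\,xh_m=\sqrt m\,h_{m-1}+\sqrt{m+1}\,h_{m+1},\qquad
\sqrt2\,h_m'=\sqrt m\,h_{m-1}-\sqrt{m+1}\,h_{m+1}.\label{eq.rec}
\end{gather}
Mehler's formula states that, for complex $|z|<1$,
\begin{equation}
\label{eq.mehler}
\sum_{m\ge0}z^mh_m(x)h_m(x')=\frac{1}{\sqrt{\pi(1-z^2)}}\exp\Big\{-\frac{1-z}{1+z}\frac{(x+x')^2}{4}-\frac{1+z}{1-z}\frac{(x-x')^2}{4}\Big\}.
\end{equation}
Since $\int x^2h_m^2=m+1/2$, the Cauchy--Schwarz inequality with weight $1+x^2/(2m+1)$ gives $\|h_m\|_1\le K(m+1)^{1/4}$.

\subsection{Proof of Part 1}

Associate with $A$ the function $f(x)=\mathbf{1}_A(\sqrt s\,x)-p$. We have
\[
\int\phi_1(y-u)\phi_1(y'-u)\phi_r(u)\md u=\frac1{2\pi s}\exp\Big\{-\frac{(y+y')^2}{4s^2}-\frac{(y-y')^2}{4}\Big\}.
\]
Substitute $y=\sqrt s\,x$ and $y'=\sqrt s\,x'$. As $s=(1+B)/(1-B)$, termwise integration of \eqref{eq.mehler} yields
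\begin{equation}
\label{eq.expand}
V(A)=\frac{\sqrt{1-B^2}}{2\sqrt\pi}\sum_{m\ge0}B^m\ip{f}{h_m}^2.
\end{equation}

From now on, $n=2k$. If $A\in\cA_k$, then $f$ changes sign at most $n$ times. Multiplying $e^{-x^2/2}$ by a polynomial with the same sign changes gives
\begin{equation}
\label{eq.sign}
v=\sum_{m\le n}v_mh_m\not\equiv0\qquad\text{with}\qquad fv\ge0\ \text{almost everywhere}.
\end{equation}
Since $|f|\ge p_*$ and $|v_m|\le\pi^{-1/4}\|v\|_1$,
\[
p_*\|v\|_1\le\sum_{m\le n}v_m\ip{f}{h_m}\le\pi^{-1/4}\|v\|_1\Big(\frac{B^{-n}}{1-B}\Big)^{1/2}\Big(\sum_mB^m\ip{f}{h_m}^2\Big)^{1/2}.
\]
With \eqref{eq.expand}, this proves Part 1.

\subsection{Preliminaries for Part 2}

Put $\nu=\sqrt{2n+1}$, $\tau=\sin(\pi p)/\pi$ and $\kappa_n=\sqrt{\nu/\pi}\,\sin(\pi p)$. Define
\[
d_j(f)=\ip{f}{h_{n+j}}/\kappa_n\quad(j\ge-n),\qquad d_j(f)=0\quad(j<-n).
\]
By \eqref{eq.expand} and $\nu\sim2\sqrt k$, formula \eqref{eq.main} is equivalent to
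\begin{equation}
\label{eq.goal}
\inf_{A\in\cA_k}\sum_{j\in\mathbb{Z}}B^jd_j(f)^2\longrightarrow1.
\end{equation}

For $x=\nu\cos\theta$ with $0<\theta<\pi$, let
\[
\Theta_n=\int_x^\nu\sqrt{\nu^2-y^2}\md y-\frac\pi4=\frac{\nu^2}{2}(\theta-\sin\theta\cos\theta)-\frac\pi4,
\qquad
W(\theta)=\sqrt{2\sin\theta}=|1-e^{2i\theta}|^{1/2}.
\]
For fixed $j$, uniformly on compact subsets of $(0,\pi)$,
\begin{equation}
\label{eq.PR}
h_{n+j}(\nu\cos\theta)=\Big(\frac{2}{\pi\nu\sin\theta}\Big)^{1/2}\{\cos(\Theta_n+j\theta)+o(1)\}.
\end{equation}
For $j=0$ this is the Plancherel--Rotach formula \citep[Theorem 8.22.9]{Szego}. The other cases follow because, at fixed $x$, $\partial\Theta_n/\partial n=\theta$ and $\partial\theta/\partial n=\mathcal{O}(1/n)$.

We also use the Riemann--Lebesgue lemma in the following form. If $T$ is continuous and $2\pi$-periodic, then $T(\Theta_n)$ converges weakly in $L^2(0,\pi)$ to the mean of $T$.

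\begin{lemma}
\label{lem.hermite}
The following hold as $n\to\infty$.
\begin{enumerate}
\item If the functions $g_n$ are uniformly bounded, then $|d_j(g_n)|\le K\{1+\max(j,0)\}^{1/4}$, and for fixed $j$,
\begin{equation}
\label{eq.coef}
d_j(g_n)=\frac1{\pi\tau}\int_0^\pi g_n(\nu\cos\theta)W(\theta)\cos(\Theta_n+j\theta)\md\theta+o(1).
\end{equation}
\item Fix integers $l$ and $j_0$, and a smooth complex function $b$ with compact support in $(-1,1)$. Let $e_n(x)=b(x/\nu)e^{il\Theta_n}$. If $l\ne0$, then $|d_j(e_n)|\le K(1+|j|)^{-3}$ for all $j\le j_0$. If $l=0$, then $\sum_{m\ge n}|\ip{e_n}{h_m}|\,\|h_m\|_1\to0$.
\item If $v=\sum_{m\le n}v_mh_m$, then $\kappa_n|v_{n+j}|\le K(1+|j|)\|v\|_1$ for $-n\le j\le0$, where $K$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} The inequality follows from the bound on $\|h_m\|_1$. The integral of $(1+x^2/\nu^2)h_{n+j}^2$ over $\mathbb{R}$ tends to $3/2$. By \eqref{eq.PR}, its integral over $|x|\le\nu\cos\epsilon$ tends to
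\[
\frac1\pi\int_\epsilon^{\pi-\epsilon}(1+\cos^2\theta)\md\theta=\frac32-\mathcal{O}(\epsilon).
\]
By the Cauchy--Schwarz inequality, the integral of $|h_{n+j}|$ over $|x|>\nu\cos\epsilon$ is therefore at most $K\sqrt{\nu\{\epsilon+o(1)\}}$. Use \eqref{eq.PR} on the remaining range and let $\epsilon\to0$.

\emph{Part 2.} Put $\xi=x/\nu$. Apply the operator $-\mathrm{d}^2/\mathrm{d}x^2+x^2-\nu^2-2j$ to $e_n$. By \eqref{eq.ode} the result is orthogonal to $h_{n+j}$, which gives
\begin{equation}
\label{eq.parts}
\ip{\mu_jb\,e^{il\Theta_n}}{h_{n+j}}=-\ip{(\mathcal{T}b)\,e^{il\Theta_n}}{h_{n+j}},
\end{equation}
where
\[
\mu_j=(l^2-1)\nu^2(1-\xi^2)-2j,\qquad
\mathcal{T}b=-\frac{b''}{\nu^2}+2il\sqrt{1-\xi^2}\,b'-\frac{il\xi\,b}{\sqrt{1-\xi^2}}.
\]
The operator $\mathcal{T}$ does not enlarge supports. On the support of $b$, its coefficients and their derivatives in $\xi$ are bounded uniformly in $n$.

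If $|l|=1$, then $\mu_j=-2j$, and three applications of \eqref{eq.parts} give $|\ip{e_n}{h_{n+j}}|\le K(1+|j|)^{-3}\|h_{n+j}\|_1$.

Suppose instead that $|l|\ge2$ and $-n\le j\le j_0$, or that $l=0$ and $j\ge0$. For large $n$ we then have $|\mu_j|\ge c(n+|j|)$ on the support of $b$, and every derivative of $(n+|j|)/\mu_j$ is bounded there uniformly in $n$ and $j$. Apply \eqref{eq.parts} three times, each time first dividing the current amplitude by $\mu_j$. This gives $|\ip{e_n}{h_{n+j}}|\le K(n+|j|)^{-3}\|h_{n+j}\|_1$. Both claims now follow from the bound on $\|h_m\|_1$.

\emph{Part 3.} By \eqref{eq.ode}, the function $\mathcal{E}=h_m'^2+(2m+1-x^2)h_m^2$ has derivative $-2xh_m^2$, so it is largest at $0$. Where $|h_m'|$ is largest, $h_m''=0$ and so $h_m'^2=\mathcal{E}$. Hence $\|h_m'\|_\infty^2\le\mathcal{E}(0)=\mathcal{O}(\sqrt m)$, by \eqref{eq.rec} and \eqref{eq.PR}.

Let $\widetilde v_m=\sqrt{m+1}\,|v_m|$, which is zero for $m>n$. Evaluating $\ip{v}{h_m'}$ by \eqref{eq.rec} shows that $\widetilde v_{m-1}\le\widetilde v_{m+1}+Kn^{1/4}\|v\|_1$ for $1\le m\le n+1$. Summing gives $\widetilde v_{n+j}\le K(1+|j|)n^{1/4}\|v\|_1$, which proves the claim for $|j|\le n/2$. For $|j|>n/2$, use $|v_m|\le\|v\|_1$.
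\end{proof}

For a real polynomial $Q$, write $Q_n(x)=Q(x/\nu)$ and $Q^\circ(z)=Q\{(z+1/z)/2\}$. By \eqref{eq.rec},
\begin{equation}
\label{eq.mult}
d_j(Q_ng)=\sum_{|l|\le\deg Q}b_{n,j,l}\,d_{j-l}(g).
\end{equation}
For fixed $j$, the number $b_{n,j,l}$ tends to the coefficient of $z^l$ in $Q^\circ$. These numbers are bounded uniformly over $n$ and $j\le0$.

\begin{lemma}
\label{lem.weight}
Let $0<R<1$, and let $q$ be analytic on a neighbourhood of $|z|\le1/R$, with real Taylor coefficients. There is a $c_q>0$ such that $Q_*(z)=\exp\{q(z)+q(1/z)\}$ is a uniform limit, on $R\le|z|\le1/R$, of functions $Q^\circ$ with $Q$ a real polynomial and $Q\ge c_q$ on $\mathbb{R}$.
\end{lemma}

\begin{proof}
The map $\xi=(z+1/z)/2$ sends the annulus onto a filled ellipse. The symmetric partial sums of the Laurent series of $Q_*$ are real polynomials in $\xi$, and they converge uniformly on a slightly larger filled ellipse. On the real section of the larger ellipse the limit is positive, say at least $2c_q$. Take a late partial sum and add $(\xi/\xi_0)^{2m}$, where $\xi_0$ lies strictly between the two real semi-axes. For large $m$, the added term is negligible on the smaller ellipse. At every real point outside the larger ellipse, it exceeds the modulus of the partial sum by at least $c_q$.
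\end{proof}

\subsection{The upper bound in Part 2}

Fix $\epsilon\in(0,1)$ and let
\[
q(z)=\sum_{l\ge1}\frac{B^{2l}z^{2l}}{2l(1-B^{2l})},
\]
which is analytic for $|z|<1/B$. For $z=\sqrt Be^{i\theta}$,
\begin{equation}
\label{eq.flat}
\Re\{q(1/z)-q(z)\}=\sum_{l\ge1}\frac{B^l\cos2l\theta}{2l}=-\tfrac12\log|1-z^2|.
\end{equation}
By Lemma \ref{lem.weight}, choose a polynomial $Q\ge c_q$ with $|Q^\circ/Q_*-1|\le\epsilon$ on $\sqrt B\le|z|\le1$.

\emph{The set.} Let $\ell(y)=\max\{(1-p)y,-py\}$. Choose $v$ to minimise $\int\ell(v)/Q_n$ over $v\in-h_n+\operatorname{span}(h_0,\dots,h_{n-1})$. A minimiser exists because the criterion is continuous and coercive. It is $e^{-x^2/2}$ times a polynomial of degree $2k$ with negative leading coefficient. Hence $A=\{\sqrt s\,x:v(x)>0\}$ is bounded and belongs to $\cA_k$.

Let $f_n=\mathbf{1}\{v>0\}-p$ and $g_n=f_n/Q_n$. Since $f_n=\ell'(v)$ almost everywhere, differentiating at the minimum gives
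\begin{equation}
\label{eq.orth}
d_j(g_n)=0\qquad\text{for all }j<0.
\end{equation}

\emph{Weak limits.} Every subsequence has a further subsequence along which $f_n(\nu\cos\theta)$ and $f_n(\nu\cos\theta)e^{-i\Theta_n}$ converge weakly in $L^2(0,\pi)$, say to $f^{(0)}$ and $f^{(1)}$. We work along it.

By \eqref{eq.orth} and the case $l=0$ of Lemma \ref{lem.hermite}, $\int g_n(x)b(x/\nu)\md x\to0$ for every smooth $b$ with compact support in $(-1,1)$. Hence $f^{(0)}=0$. For every real $y$,
\[
f_n\cdot\{\cos(\Theta_n+y)-\cos\pi p\}\le\ell\{\cos(\Theta_n+y)-\cos\pi p\}.
\]
The right-hand side converges weakly to
\[
\frac1{2\pi}\int_{-\pi}^\pi(\mathbf{1}\{|u|<\pi p\}-p)(\cos u-\cos\pi p)\md u=\tau.
\]
So $\Re(f^{(1)}e^{-iy})\le\tau$ almost everywhere. Taking all rational $y$ gives $|f^{(1)}|\le\tau$.

\emph{An analytic limit.} Define $H(e^{i\theta})=f^{(1)}(\theta)W(\theta)/\{\tau Q(\cos\theta)\}$ for $0<\theta<\pi$, and extend it to the unit circle by $H(\bar z)=\overline{H(z)}$. By \eqref{eq.coef}, $d_j(g_n)$ tends to the $j$th Fourier coefficient of $H$. By \eqref{eq.orth}, $H$ therefore extends to a bounded analytic function on the unit disc. On the unit circle $Q_*=|e^{2q}|$, so almost everywhere on it
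\[
|He^{2q}|\le(1-\epsilon)^{-1}|1-z^2|^{1/2}.
\]
The inequality also holds inside the disc. Indeed, $\log|He^{2q}|$ is at most the Poisson integral of its boundary values, while $\log|1-z^2|$ equals the Poisson integral of its own. With \eqref{eq.flat}, this gives $|Q^\circ H|\le(1+\epsilon)/(1-\epsilon)$ on $|z|=\sqrt B$.

By \eqref{eq.mult}, $d_j(f_n)$ vanishes for $j<-\deg Q$ and tends to the $j$th Laurent coefficient of $Q^\circ H$. Part 1 of Lemma \ref{lem.hermite} justifies dominated convergence, so Parseval's identity gives
\[
\sum_jB^jd_j(f_n)^2\longrightarrow\frac1{2\pi}\int_{-\pi}^{\pi}\big|(Q^\circ H)(\sqrt Be^{i\theta})\big|^2\md\theta\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2.
\]
As $\epsilon$ and the initial subsequence were arbitrary, the upper limit in \eqref{eq.goal} is at most $1$.

\emph{Exact calibration.} We have $s/(1+r)=(1-B^2)/(1+B^2)$. Taking $z=iB$ and $x'=0$ in \eqref{eq.mehler} therefore shows that the $m$th Hermite coefficient of $\phi_{1+r}(\sqrt s\,x)$ is $\mathcal{O}(B^m)$. For the set just constructed, using Part 1 of the theorem,
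\[
|M(A)-p|\le K\sum_{m\ge n-\deg Q}B^m(m+1)^{1/4}=\mathcal{O}(k^{1/4}B^{2k})=o(\sqrt{V_k}).
\]
Since $V(A)\to0$ and $P_A$ is $1$-Lipschitz, $P_A(0)\to p$. Hence, for some fixed $y_0$ and all large $k$, both $A$ and its complement have length at least $c$ within $[-y_0,y_0]$. In particular, that interval contains a boundary point $y_1$ of $A$.

Add to $A$, or delete from it, an interval centred at $y_1$. This does not increase the number of components. By continuity, some half-length of at most $2y_0$ makes $M(A)=p$. The length added or deleted is $o(\sqrt{V_k})$, because $\phi_{1+r}$ is bounded below on $[-3y_0,3y_0]$. So $P_A$ changes uniformly by $o(\sqrt{V_k})$, and the upper bound is preserved.

\subsection{The lower bound in Part 2}

Suppose that, along a subsequence, there are sets in $\cA_k$ whose functions $f_n$ satisfy $\sum_jB^jd_j(f_n)^2\le c_0<1$. For each $n$, take $v$ as in \eqref{eq.sign}. Passing to a further subsequence, we may assume that $d_j(f_n)\to F_j$ for every $j$, and that the top coefficient of $v$ satisfies $\varsigma v_n\ge0$ for a fixed sign $\varsigma\in\{-1,1\}$.

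Fatou's lemma gives $\sum_jB^jF_j^2\le c_0$, and Lemma \ref{lem.hermite} gives $|F_j|\le K(1+|j|)^{1/4}$. So $F(z)=\sum_jF_jz^j$ is analytic on $\sqrt B<|z|<1$, and we can fix $R\in(\sqrt B,1)$ with $\sum_jR^{2j}F_j^2<1$.

\emph{Step 1: an analytic competitor.} We construct $\eta\in(0,1/2)$ and a real Laurent polynomial $\Omega$ such that $G(z)=\varsigma(1-z^2)^2e^{\Omega(z)}$ satisfies
\begin{equation}
\label{eq.G}
|G|>|F|\ \text{ on }|z|=R,\qquad|G|\le(1-2\eta)|1-z^2|^{1/2}\ \text{ on }|z|=1.
\end{equation}
For $\delta>0$, consider the following continuous, even functions of $\arg z$:
\begin{align*}
\omega_R&=\tfrac12\log(|F|^2+\delta)-2\log|1-z^2|&&\text{on }|z|=R,\\
\omega_1&=\min\{-\tfrac32\log|1-z^2|,\,1/\delta\}&&\text{on }|z|=1.
\end{align*}
The mean of $\log|1-z^2|$ is zero on both circles. By Jensen's inequality, the mean of $\omega_R$ is at most $\frac12\log(\sum_jR^{2j}F_j^2+\delta)$, which has a negative limit as $\delta\to0$ (possibly $-\infty$). The mean of $\omega_1$ tends to $0$.

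For small $\delta$ we can therefore find cosine polynomials $T_R>\omega_R$ and $T_1<\omega_1$ with equal means. Choose $\Omega=\sum_l\Omega_lz^l$ with real part $T_R$ on $|z|=R$ and $T_1$ on $|z|=1$. This is possible because, for each $l\ge1$, prescribing $\Omega_lR^l+\Omega_{-l}R^{-l}$ and $\Omega_l+\Omega_{-l}$ gives a non-singular linear system. Then \eqref{eq.G} holds for small $\eta$.

\emph{Step 2: a weight.} By \eqref{eq.G}, the function $\varsigma(G-F)=(1-z^2)^2e^{\Omega}(1-F/G)$ has an analytic logarithm $\sum_ju_jz^j$ near $|z|=R$, with real coefficients. Put $q(z)=-\sum_{j\ge1}u_{-j}z^j$, which satisfies the conditions of Lemma \ref{lem.weight}. Then
\[
Q_*(F-G)=-\varsigma\exp\Big\{q(z)+\sum_{j\ge0}u_jz^j\Big\}
\]
extends analytically to $|z|\le R$, with value $-\varsigma e^{u_0}$ at the origin. The numbers $\eta$ and $c_q$ are now fixed.

Let $\epsilon>0$. By Lemma \ref{lem.weight} and Cauchy's estimates on $|z|=R$, there is a polynomial $Q\ge c_q$ for which the Laurent coefficients $\Delta_j$ of $Q^\circ(F-G)$ satisfy
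\begin{equation}
\label{eq.Delta}
\varsigma\Delta_0<0,\qquad\sum_{j<0}(1+|j|)|\Delta_j|<\epsilon.
\end{equation}

\emph{Step 3: a competitor on the line.} Let $\zeta(\theta)\in[0,1]$ be smooth, even and $2\pi$-periodic. Take it to vanish near the multiples of $\pi$ and to equal $1$ at distance more than $\delta'$ from them, with $|\zeta'|\le K/\delta'$ and $|\zeta''|\le K/\delta'^2$.

Since $G$ has double zeros at $\pm1$, the function $(1-\zeta)Q^\circ G$ on the unit circle and its second derivative in $\theta$ are bounded uniformly in $\delta'$. Both are supported on a set of length $\mathcal{O}(\delta')$. By Parseval's identity and the Cauchy--Schwarz inequality, the sum of the moduli of its Fourier coefficients, weighted by $1+|j|$, is $\mathcal{O}(\sqrt{\delta'})$. Let $\Delta_j'$ be the $j$th Laurent coefficient of $Q^\circ F$ minus the $j$th Fourier coefficient of $\zeta Q^\circ G$. We fix $\delta'$ so small that \eqref{eq.Delta} also holds for the $\Delta_j'$.

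Let $\chi$ be a Fej\'er mean of the $2\pi$-periodic function equal to $\mathbf{1}\{|y|<\pi p\}-p$ on $[-\pi,\pi]$. It is a cosine polynomial with mean zero and values in $[-p,1-p]$. We take its order so large that its first harmonic is $2\tau'\cos y$ with $\tau'\ge(1-\eta)\tau$. Define $g_n=0$ outside $(-\nu,\nu)$, and
\[
g_n(\nu\cos\theta)=\frac{\tau\,\zeta(\theta)\,|G(e^{i\theta})|}{\tau'\,W(\theta)}\;\chi\{\Theta_n+\arg G(e^{i\theta})\}.
\]
By \eqref{eq.G}, the fraction is at most $(1-2\eta)/(1-\eta)\le1-\eta$. Hence $f_n-g_n$ has the sign of $f_n$ and modulus at least $\eta p_*$, so that
\begin{equation}
\label{eq.margin}
Q_n(f_n-g_n)\,v\ge c_q\eta p_*|v|\qquad\text{almost everywhere}.
\end{equation}

By \eqref{eq.coef} and the Riemann--Lebesgue lemma, $d_j(g_n)$ tends to the $j$th Fourier coefficient of $\zeta G$. Moreover, $g_n$ is a fixed finite sum of functions of the type in Part 2 of Lemma \ref{lem.hermite}, all with $l\ne0$. Thus $|d_j(g_n)|\le K(1+|j|)^{-3}$ for $j\le\deg Q$. The same bound holds for $d_j(f_n)$, because $|d_j(f_n)|\le B^{-j/2}$.

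By \eqref{eq.mult}, the numbers $\Delta_{n,j}=d_j\{Q_n(f_n-g_n)\}$ tend to $\Delta_j'$, and are at most $K(1+|j|)^{-3}$ in modulus for $j\le0$. By dominated convergence, \eqref{eq.Delta} holds for the $\Delta_{n,j}$ when $n$ is large.

\emph{Step 4: the contradiction.} For large $n$ we have $v_n\Delta_{n,0}\le0$. Integrating \eqref{eq.margin} and using Part 3 of Lemma \ref{lem.hermite},
\[
c_q\eta p_*\|v\|_1\le\kappa_n\sum_{j=-n}^0v_{n+j}\Delta_{n,j}\le K\|v\|_1\sum_{j<0}(1+|j|)|\Delta_{n,j}|\le K\epsilon\|v\|_1.
\]
Here $K$ is absolute, and $c_q$ and $\eta$ were fixed before $\epsilon$. Taking $\epsilon$ small gives a contradiction. This proves \eqref{eq.goal}, and with it the theorem. \qed

\section{Proof of Theorem \ref{thm.trial}}
\label{app.trial}

In the stated range, $k=\mathcal{O}(L)$, and Part 1 of Theorem \ref{thm.sharp} gives $V_k\ge cC^{-2\gamma}$. Hence $\delta_C=L^3C^{-1/2}$ is $o(\sqrt{V_k})$ and $\Prob(\sqrt r|Z|>L)=o(V_k)$. These estimates, and those below, are uniform in $k$.

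\emph{Lower bound.} For any rule with values in $\cA_k$, the set $A=(S-\xhat)/\shat$ belongs to $\cA_k$ and is determined by $\cD$. On $E_C$, Parts 1 and 2 of Lemma \ref{lem.reduce} and Minkowski's inequality give
\[
\Ebar\big[(P_S-p)^2\mid\cD\big]^{1/2}\ge\{1-o(1)\}\big\{V(A)-\Prob(\sqrt r|Z|>L)\big\}^{1/2}-K\delta_C\ge\{1-o(1)\}\sqrt{V_k}.
\]
Since $\Pbar(E_C)\to1$ and a supremum is at least an average, $\mathcal{R}_{C,k}\ge\{1-o(1)\}V_k$.

\emph{Upper bound.} Choose $A\in\cA_k$ with $V(A)<V_k+C^{-1}$, and let $S=\xhat+\shat A$. The function $P_A$ is $1$-Lipschitz, so $|P_S-P_A(U')|\le K\delta_C$ on $E_C'$. By Part 3 of Lemma \ref{lem.reduce}, uniformly in $\beta\in\cB_C$,
\[
\E_\beta\big[(P_S-p)^2\big]^{1/2}\le\{1+o(1)\}\sqrt{V(A)}+K\delta_C=\{1+o(1)\}\sqrt{V_k}.
\]
For Objective One, $r$ is known, so this rule uses neither $\alpha$ nor $\beta_0$.

\emph{Estimating $r$ for Objective Two.} For each $r'>0$, let $A(r')$ be a set chosen as above with $r'$ in place of $r$. To make the choice measurable, take the first suitable set in a list of those with rational endpoints. If $|r'-r|\le KC^{-1/4}$, then $\phi_{r'}/\phi_r\to1$ uniformly on $[-L,L]$, and both densities have mass $o(V_k)$ outside that interval. It follows that $V\{A(r')\}\le\{1+o(1)\}V_k$, where both sides are evaluated at $r$.

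Let $\widehat r$ be $n^+/N$ rounded up to a grid of mesh $C^{-1/4}$ with an independent, uniformly distributed offset. Take $S=\xhat+\shat A(\widehat r)$. On $E_C'$ we have $|\widehat r-r|\le KC^{-1/4}$ and, given $\Lambda$, the ratio $n^+/N$ is confined to an interval of length $\mathcal{O}(LC^{-1/2})$. So, given $\Lambda$ and the offset, $\widehat r$ takes at most two values on $E_C'$. It takes two only for a proportion $\mathcal{O}(LC^{-1/4})$ of the offsets. Applying the density bound of Lemma \ref{lem.reduce} to each possible value and adding,
\[
\E_\beta\big[\{P_{A(\widehat r)}(U')-p\}^2\,\mathbf{1}_{E_C'}\big]\le\{1+o(1)\}\{1+\mathcal{O}(LC^{-1/4})\}V_k.
\]
The argument for the upper bound now applies to this rule. \qed

\end{document}
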